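\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\widehat{\mathbb E}}
\newcommand{\V}{\mathcal V}
\newcommand{\Te}{T_{\mathrm{eff}}}
\newcommand{\Sub}{\operatorname{SubOpt}}
\title{\bf Policy Optimization for Confounded POMDPs\\ without Approximation Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study offline learning in confounded partially observable Markov decision processes (POMDPs) with a smooth parametric class of history-dependent policies. The policy gradient guarantee of Hong, Qi and Xu contains an approximation error that decreases with neither data nor computation. Guarantees without this error rely on an exact maximization over policies. For linear bridge classes, we remove both the error and the maximization. We show that every policy in the class is the mean of a random policy whose law is close to one fixed sampling distribution. Under the coverage and Fisher conditions of Hong, Qi and Xu, polynomially many draws then suffice to match the best policy in the class. The degree of the polynomial depends only on per-step quantities. With horizon $T$ and $N$ trajectories, a pessimistic choice among the draws has leading error $\widetilde O(T^2/\sqrt N)$, or $\widetilde O(T^{3/2}/\sqrt N)$ under a fourth-moment condition. The earlier bound is $\widetilde O(T^{9.5}/\sqrt N)+\varepsilon_{\rm approx}$. Our output may leave the class, and we prove computational and statistical lower bounds for methods that stay inside it.
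\end{abstract}

\section{Introduction}

Policy gradient methods replace a global search over policies by inexpensive local updates. Hong, Qi and Xu \cite{HQX} extended them to offline data from a POMDP whose logged actions depend on the hidden state. Their main result (Theorem 3 there) states that $K\asymp N$ gradient steps give
\begin{equation}\label{eq:old}
\Sub(\widehat\pi)=O_P\Big(\big(1+\tfrac1\mu\big)\Big\{\frac{\tau_{\max}^2C^2T^{9.5}d_\Theta^{2.5}\log T}{\sqrt N}+\frac{\sqrt{d_\Theta}\,T^{4.5}}{\sqrt K}\Big\}\Big)+\varepsilon_{\rm approx}.
\end{equation}
Here $C$ is a concentrability coefficient for the whole policy class, $\tau_{\max}$ measures ill-posedness, $\mu$ bounds the Fisher information from below, and $d_\Theta$ is the total number of parameters.

Three obstacles stand in the way of an efficient method whose error tends to zero. First, $\varepsilon_{\rm approx}$ measures how well a function of the observed history fits an advantage function that depends on the hidden state. It is therefore at least the sum over time of the residual standard deviations of that advantage given the history, however rich the class is. Second, convergence to this level can be uninformative. For MDPs, Naskar et al.\ \cite{Naskar} show that if the Fisher and approximation conditions hold on all of Euclidean space, then the initial policy is already within the approximation error. Third, the pessimistic methods that avoid this error \cite{Lu,HQXb} maximize exactly over policies. That problem is NP-hard even when $C$ and $1/\mu$ are bounded (Proposition \ref{prop:np}).

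\medskip\noindent\textbf{Our main contribution:} For linear bridge classes we give an algorithm with no approximation error and no optimization oracle. In the conventions of \eqref{eq:old}, value bridges have size $O(T)$ and the bridge dimension is suppressed. In those conventions the leading term of our bound is
\begin{equation}\label{eq:new}
\widetilde O\Big(\frac{\tau_{\max}\,d^{1.5}}{\mu\sqrt N}\,C_{\theta^*}T^2\Big),
\qquad\text{or}\qquad
\widetilde O\Big(\frac{\tau_{\max}\,d^{1.5}}{\mu\sqrt N}\sqrt{C_{\theta^*}}\;T^{3/2}\Big)
\end{equation}
when the number of actions and the normalized fourth moments of the features are bounded. Here $d$ is the largest parameter dimension of a \emph{single} step, and $C_{\theta^*}\le C$ concerns the optimal policy alone. The running time is polynomial in $T$, $N$, $C$ and the bridge dimension when the per-step dimension, diameter and conditioning are fixed.

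The argument has two parts. We first construct a distribution over policies from which each member of the class is recovered \emph{exactly}, as a mean, after a change of measure. A step whose parameter set has small diameter $D_t$ contributes only $O(D_t^2)$ to the cost of this change. We then show that the coverage and Fisher conditions of \cite{HQX} force the total cost to be $O(\log C)$, whatever the horizon. A short random list of policies therefore contains one that is almost as good as the best in the class. Only this list has to be evaluated, which also improves the statistical rate. For logistic policies with two actions, we give a list whose length depends on neither the dimension nor the Fisher information.

\section{Related work}

\noindent\textbf{Confounded POMDPs.} Evaluation through proxy variables was developed in \cite{Tenn,Shi}, among others. Kuang et al.\ \cite{Kuang} study the horizon dependence of evaluating one policy in tabular models and obtain $T^{1.5}/\sqrt N$, or $T/\sqrt N$ under a further condition. For learning, Lu et al.\ \cite{Lu} prove a rate $\widetilde O(T\sqrt{\log\mathcal N/N})$ under single-policy coverage, where $\mathcal N$ measures the function classes and the size of the bridges is suppressed. For linear classes this has order $T^{3/2}/\sqrt N$. In the same normalization, the two bounds in \eqref{eq:new} have order $T/\sqrt N$ and $\sqrt{T/N}$. A model-based pessimistic method is given in \cite{HQXb}. Both \cite{Lu} and \cite{HQXb} allow more general function classes than we do and need no Fisher condition, but both take the policy maximization as given. Quasi-polynomial planning is available for finite observable POMDPs with a known model \cite{GMR}. We do not learn a model.

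\medskip\noindent\textbf{Randomization and improper learning.} Leaving a hypothesis class to avoid hardness is a familiar device \cite{SSS}. Writing a parametric channel as a fixed channel driven by a parameter-dependent random label is known as classical simulation in quantum metrology \cite{DKG}. Gaussian mixtures of halfspaces appear in margin bounds \cite{LST}. We also use randomized telescoping sums \cite{RG}, the link between divergence and the number of samples needed for a change of measure \cite{CD}, and penalization by a standard error \cite{MP}. Our contribution is the representation of smooth policy classes, its connection with trajectory coverage, and the resulting guarantee.

\section{Preliminaries and notations}

An episode has hidden states $S_t$, observations $O_t$, actions $A_t$ in a finite set $\mathcal A$, and rewards $R_t\in[-1,1]$, for $t=1,\dots,T$. States and observations take values in standard Borel spaces. Given the past, $O_t$ is drawn from a kernel depending only on $S_t$, and $(R_t,S_{t+1})$ from a kernel depending only on $(S_t,A_t)$. A baseline covariate $O_0$ is independent of everything else given $S_1$. Write $H_t=(O_1,A_1,\dots,O_t,A_t)$.

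The data are $N$ independent episodes in which $A_t\sim\pi_t^b(\cdot\mid S_t)$, with $\pi_t^b>0$. The states are not recorded. A policy $\xi=(\xi_t)$ consists of decision rules $\xi_t(a\mid O_t,H_{t-1})$, and its value is $\V(\xi)=\E^\xi\sum_tR_t$. We compete with a class $\pi_\theta=(\pi_{\theta_t})$ indexed by $\Theta=\prod_t\Theta_t$. Let $\theta^*$ maximize $\V(\pi_\theta)$ and put $\Sub(\xi)=\V(\pi_{\theta^*})-\V(\xi)$.

\begin{assumption}[Policy class]\label{as:class}
Each $\Theta_t\subset\mathbb R^{d_t}$ is compact and convex with nonempty interior. The rules $\pi_{\theta_t}$ are positive. At every action and history, the score $\nabla_{\theta_t}\log\pi_{\theta_t}$ has Euclidean norm at most $G$ and is $\beta$-Lipschitz in $\theta_t$.
\end{assumption}

The score conditions are Assumptions 4(e) and 5(a) of \cite{HQX}, where the bound is stated in $\ell^\infty$. We rescale the parameters so that $G^2+\beta=1$. After rescaling, let $D_t$ be the diameter of $\Theta_t$. Put $D=\max_tD_t$ and $d=\max_td_t$. Following \cite{HQX}, define
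\[
C_\theta=\max_t\big\{\E(\omega_t^\theta)^2\big\}^{1/2},\qquad
\omega_t^\theta=\frac{p_t^{\pi_\theta}(S_t,H_{t-1})}{p_t^{\pi^b}(S_t,H_{t-1})\,\pi_t^b(A_t\mid S_t)},
\]
where $p_t^\pi$ is the density of $(S_t,H_{t-1})$ under $\pi$.

\medskip\noindent\textbf{Notations.} We write $\E$ for expectation under the data distribution and $\En$ for the sample mean. Norms are Euclidean or operator norms. The symbols $c$ and $\lesssim$ involve universal constants only, and $\widetilde O$ hides logarithmic factors.

\section{Policy representation and identification}

Let $\mathcal L_t$ be the smallest linear space of functions of $(a,o,h)$ that contains all $\pi_{\theta_t}$ and is closed under bounded pointwise limits. A policy is \emph{admissible} if $\xi_t\in\mathcal L_t$ for every $t$. A \emph{sampler} draws independent seeds with laws $\mathsf P_1,\dots,\mathsf P_T$ and turns the $t$-th seed into a decision rule $\xi_t\in\mathcal L_t$.

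\begin{definition}
A sampler \emph{represents $\pi_\theta$ with parameters $(m,\Lambda)$} if there are seed laws $\mathsf Q_t\ll\mathsf P_t$ such that, with $\mathsf P=\bigotimes_t\mathsf P_t$ and $\mathsf Q=\bigotimes_t\mathsf Q_t$,
\[
\E_{\mathsf Q_t}\xi_t=\pi_{\theta_t}\ \text{ pointwise for all }t,
\qquad
\E_{\mathsf Q}\big(d\mathsf Q/d\mathsf P\big)^{1/m}\le e^\Lambda .
\]
\end{definition}

Our sampler works as follows. At step $t$, draw $j\ge1$ with probability $2^{-j}$, and draw $x,y,y'$ independently and uniformly from $\Theta_t$. For a family $(g_v)_{v\in\Theta_t}$ write
\[
\mathsf Xg=g_x+2^j(g_y-g_{y'}).
\]
\begin{itemize}
\item \emph{Wide steps, where $16dD_t^2>1$.} Output $\xi_t=\mathsf X\pi$ if $\|y-y'\|\le3\cdot2^{-j}/8$ and $\|y-x\|,\|y'-x\|\le1/4$. Otherwise output $\pi_x$.
\item \emph{Narrow steps, where $16dD_t^2\le1$.} Fix an interior point $\bar\theta\in\Theta_t$ and put
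\begin{equation}\label{eq:rem}
\psi=\nabla\log\pi_{\bar\theta},\qquad
\varrho_v=\pi_v/\pi_{\bar\theta}-1-(v-\bar\theta)^\top\psi,\qquad p_t=8D_t^2 .
\end{equation}
With probability $1-p_t$, output the tangent rule $\pi_{\bar\theta}(1+u^\top\psi)$, where $u$ is uniform on the unit sphere of $\mathbb R^{d_t}$. With probability $p_t$, output $\pi_{\bar\theta}(1+\mathsf X\varrho/p_t)$ if $\|y-y'\|\le3\cdot2^{-j}D_t$, and $\pi_{\bar\theta}$ otherwise.
\end{itemize}
A tangent rule moves a unit distance along the score, whereas the class extends only a distance $D_t$. A small bias in $u$ therefore reproduces any member of the class to first order. The rare branch supplies the remainder. Define the \emph{effective horizon}
\[
\Te=\sum_{t\text{ narrow}}14D_t^2+\sum_{t\text{ wide}}\log(8+8D_t).
\]

\begin{theorem}[Policy representation]\label{thm:rep}
(a) Under Assumption \ref{as:class}, the sampler above outputs admissible policies and represents every $\pi_\theta$ with parameters $(6d,\Te)$.

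(b) Let $\mathcal A=\{\pm1\}$ and $\pi_{\theta_t}(a\mid o,h)=\{1+\exp(-a\theta_t^\top\varphi_t(o,h))\}^{-1}$, with $\|\varphi_t\|\le1$ and no rescaling. Suppose that $\Theta_t$ contains a neighborhood of $0$ and lies in the centered ball of radius $R\ge1$. Let $\Psi$ be the standard normal distribution function. The sampler
\[
\xi_t(a\mid o,h)=\Psi\Big(a\,g_t^\top\varphi_t\big/\sqrt{2-\|\varphi_t\|^2}\Big),\qquad g_t\sim N(0,I),
\]
outputs admissible policies and represents $\pi_\theta$ with parameters $(R^2,\,c\|\theta\|^2/R^2)$.
\end{theorem}

Theorem \ref{thm:rep} assumes nothing about the environment. To evaluate the sampled policies, we use bounded bridge features $\phi_t=\phi_t(A_t,O_t,H_{t-1})$ and bounded test features $f_t=f_t(A_t,H_{t-1},O_0)$, each of dimension at most $\gamma$. Put $\Phi_t=\sum_a\phi_t(a,O_t,H_{t-1})$ and $\Phi_{T+1}=0$. Inside expectations, decision rules are evaluated at $(A_t\mid O_t,H_{t-1})$.

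\begin{assumption}[Linear bridge classes]\label{as:bridge}
(a) For every $t$, $\theta_t\in\Theta_t$ and vector $w$, there is a vector $w'$ with
\[
\E\big[\pi_{\theta_t}(R_t+\Phi_{t+1}^\top w)-\phi_t^\top w'\mid S_t,A_t,H_{t-1}\big]=0 .
\]
(b) The matrix $\Omega_t=\E f_tf_t^\top$ is invertible, and $\Sigma_t=\E f_t\phi_t^\top$ has full column rank.
\end{assumption}

For linear classes, part (a) follows from the closedness and completeness conditions of \cite{HQX} (Assumptions 4(b) and 3). It concerns only the original policy class. Part (b) follows from their Assumption 4(c) and $\tau_{\max}<\infty$ once redundant features are dropped.

Our algorithm is invariant under invertible linear changes of the features. For the analysis we therefore normalize $\Omega_t=I$ and $\Sigma_t^\top\Sigma_t=I$. Let $L\ge1$ bound $\|f_t\|$, $\|\phi_t\|$ and $\|\Phi_t\|$ in these coordinates. Define
\[
\bar\phi_t=\E[\phi_t\mid S_t,A_t,H_{t-1}],\qquad
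\bar\Phi_t=\sum_a\bar\phi_t(S_t,a,H_{t-1}),\qquad
\Gamma_t=\E\bar\phi_t\bar\phi_t^\top,
\]
and $\tau^2=\max_t\|\Gamma_t\|$. In the setting of \cite{HQX}, $\|w\|$ is the $L^2$ norm of $\E[\phi_t^\top w\mid A_t,H_{t-1},O_0]$, so Jensen's inequality gives $\tau\le\tau_{\max}$.

\begin{lemma}[Identification]\label{lem:id}
Let Assumption \ref{as:bridge} hold and let $\xi$ be admissible. There are vectors $w_t$, with $w_{T+1}=0$ and $\|w_t\|\le T$, such that
\[
\rho_t:=\xi_t(R_t+\Phi_{t+1}^\top w_{t+1})-\phi_t^\top w_t
\]
satisfies $\E[\rho_t\mid S_t,A_t,H_{t-1}]=0$, and $\V(\xi)=\E\Phi_1^\top w_1$. The vectors $z_t=\E^\xi\Phi_t=\E^\xi\bar\Phi_t$ satisfy $z_{t+1}=B_tz_t$, where $B_t=\E[\xi_t\Phi_{t+1}f_t^\top]\Sigma_t$. Moreover, $\|B_t\cdots B_s\|\le L$ for $s\le t$.
\end{lemma}

Let $M\ge1$ be a known bound on $|\phi_t^\top w_t|$ and $|\Phi_t^\top w_t|$ over admissible policies. The choice $M=LT$ is always valid. The bound \eqref{eq:old} takes value bridges to be of order $T$, so we compare with it at $M\asymp T$.

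\section{Policy value estimation and optimization}

\noindent\textbf{Policy value estimation.} Let $\widehat\Omega_t$ and $\widehat\Sigma_t$ be the sample versions of $\Omega_t$ and $\Sigma_t$, and put
$\widehat J_t=\widehat\Omega_t^{-1}\widehat\Sigma_t(\widehat\Sigma_t^\top\widehat\Omega_t^{-1}\widehat\Sigma_t)^{-1}$.
For a policy $\xi$, start from $\widehat z_1=\En\Phi_1$ and compute
\begin{equation}\label{eq:est}
\begin{gathered}
\widehat q_t=f_t^\top\widehat J_t\widehat z_t,\qquad
\widehat z_{t+1}=\En[\widehat q_t\xi_t\Phi_{t+1}],\\
\widehat\V(\xi)=\sum_t\En[\widehat q_t\xi_tR_t],\qquad
\widehat\sigma(\xi)^2=1+\sum_t\En\widehat q_t^{\,2}.
\end{gathered}
\end{equation}
This is sequential two-stage least squares written as a forward pass. The weight $\widehat q_t$ is the element of the span of $f_t$ with the smallest empirical norm subject to $\En[\widehat q_t\phi_t]=\widehat z_t$. This description gives the invariance used above.

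\medskip\noindent\textbf{Policy optimization.} Fix a failure probability $\zeta\in(0,1)$. Put $\iota=\log(24KT/\zeta)$ and $\lambda=11M\sqrt{\iota/N}$.

\begin{algorithm}[h]
\caption{Pessimistic selection among sampled policies}\label{alg}
\begin{algorithmic}[1]
\STATE Draw $\xi^1,\dots,\xi^K$ from the sampler, independently of each other and of the data.
\STATE Compute $\widehat J_1,\dots,\widehat J_T$. If an inverse does not exist, return $\xi^1$.
\STATE Compute $\widehat\V(\xi^k)$ and $\widehat\sigma(\xi^k)$ by \eqref{eq:est} for each $k$.
\STATE Return the policy $\widehat\pi=\xi^k$ that maximizes $\widehat\V(\xi^k)-\lambda\widehat\sigma(\xi^k)$.
\end{algorithmic}
\end{algorithm}

For $N\ge\gamma$, Step 2 takes $O(TN\gamma^2)$ operations. Each candidate then takes $O(TN(\gamma+d))$ operations, $O(TN)$ evaluations of a decision rule or its score, and three uniform draws from each $\Theta_t$.

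\section{Theoretical results}

We bound the estimation error over the sampled list, then the suboptimality of the selected policy, and finally give lower bounds. All proofs are in the appendix.

\subsection{Statistical error for policy values}

Let $\sigma(\xi)^2=1+\sum_t\|z_t\|^2$.

\begin{theorem}[Estimation error]\label{thm:stat}
There are universal constants $c_0,c_1$ for which the following holds. Let Assumption \ref{as:bridge} hold and $N\ge c_0T^2L^8\iota$, and put $\Upsilon=c_1MT^2L^8\iota/N$. With probability at least $1-\zeta/2$, all $\widehat J_t$ exist and, for every $k$,
\[
|\widehat\V(\xi^k)-\V(\xi^k)|\le\lambda\sigma(\xi^k)+\Upsilon,\qquad
\lambda|\widehat\sigma(\xi^k)-\sigma(\xi^k)|\le\Upsilon .
\]
\end{theorem}

The size of the policy class enters only through $\log K$. No trajectory coverage is required of the candidates. This matters because a tangent policy can have an exponentially large likelihood ratio.

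\subsection{Suboptimality}

The next conditions are Assumptions 4(a) and 5(b) of \cite{HQX}. We use them only to bound $\Te$.

\begin{assumption}[Coverage and Fisher information]\label{as:fisher}
We have $C:=\sup_\theta C_\theta<\infty$. For some $\mu>0$ and all $\theta$ and $t$,
$\E^{\pi_\theta}[\nabla\log\pi_{\theta_t}\nabla\log\pi_{\theta_t}^\top]\succeq\mu I$.
\end{assumption}

\begin{proposition}[Effective horizon]\label{prop:eff}
Under Assumptions \ref{as:class} and \ref{as:fisher},
\[
\Te\le\nu\log C,\qquad \nu=1280\,\mu^{-2}\log(8+8D).
\]
\end{proposition}

Define the single-policy coefficient and the moment parameter
\[
\chi_\theta=\E^{\pi_\theta}\Big(1+\sum_t\|\bar\Phi_t\|^2\Big)^{1/2},\qquad
\bar\gamma=\max_t\big\{\E(\bar\phi_t^\top\Gamma_t^{-1}\bar\phi_t)^2\big\}^{1/2}.
\]
If linear functions of $\bar\phi_t$ have comparable $L^4$ and $L^2$ norms, then $\bar\gamma=O(\gamma)$.

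\begin{theorem}[Suboptimality]\label{thm:main}
Let Assumption \ref{as:bridge} hold. Fix $\theta\in\Theta$ and suppose that the sampler represents $\pi_\theta$ with parameters $(m,\Lambda)$. With probability at least $1-\zeta$, Algorithm \ref{alg} satisfies
\begin{equation}\label{eq:main}
\V(\pi_\theta)-\V(\widehat\pi)\le
\underbrace{22M\chi_\theta\sqrt{\frac\iota N}+\frac{cMT^2L^8\iota}N}_{\text{statistical error}}
+\underbrace{2Te^\Lambda\Big(\frac{\log(2/\zeta)}K\Big)^{1/(m+1)}}_{\text{optimization error}},
\end{equation}
and
\begin{equation}\label{eq:chi}
\chi_\theta\le1+\tau\min\Big\{C_\theta T\sqrt\gamma,\ \sqrt{|\mathcal A|\bar\gamma C_\theta T}\Big\}.
\end{equation}
In particular, let Assumptions \ref{as:class}--\ref{as:fisher} hold and use the sampler of Theorem \ref{thm:rep}(a) with
\[
K=\big\lceil(T\sqrt Ne^{\Te})^{6d+1}\log(2/\zeta)\big\rceil
\le\big\lceil(T\sqrt NC^\nu)^{6d+1}\log(2/\zeta)\big\rceil .
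\]
Then $\iota\lesssim d\{\nu\log C+\log(2TN/\zeta)\}$ and, with probability at least $1-\zeta$,
\[
\Sub(\widehat\pi)\lesssim
\tau M\min\Big\{C_{\theta^*}T\sqrt\gamma,\ \sqrt{|\mathcal A|\bar\gamma C_{\theta^*}T}\Big\}\sqrt{\frac\iota N}
+\frac{MT^2L^8\iota}N .
\]
\end{theorem}

To recover \eqref{eq:new}, take $M\asymp T$ and undo the rescaling. This replaces $1/\mu$ by $(G^2+\beta)/\mu$, and the $\ell^\infty$ score bound of \cite{HQX} gives $G^2=O(d)$. The coefficient $C$ of the whole class appears in the error only through its logarithm.

Without Assumption \ref{as:fisher}, the bound \eqref{eq:main} still holds with $\Lambda=\Te\le T\log(8+8D)$, and only $\pi_{\theta^*}$ needs to be covered. For the logistic policies of Theorem \ref{thm:rep}(b), the optimization error is at most $2/\sqrt N$ as soon as
\[
K\ge e^{c\|\theta^*\|^2}(T\sqrt N)^{R^2+1}\log(2/\zeta).
\]
This requirement involves neither $d$, $\mu$ nor $C$.

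\subsection{Lower bounds}

Call a procedure \emph{proper} if it returns a member of the class or a mixture of members. The procedures of \cite{HQX,Lu} are proper. The first result explains why Algorithm \ref{alg} leaves the class.

\begin{proposition}[Hardness of proper learning]\label{prop:np}
Consider instances satisfying Assumptions \ref{as:class}--\ref{as:fisher} with $d=\tau=M=1$, $C\le3$, $D\le3$, $\mu\ge1/8$ and $L\lesssim\sqrt\gamma$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no proper procedure running in time $\operatorname{poly}(T,\gamma,N)$, including the time to sample its mixture, achieves $\Sub\le\operatorname{poly}(T,\gamma)/\sqrt N$ with probability at least $1/2$ on all of them.
\end{proposition}

By Theorem \ref{thm:main}, Algorithm \ref{alg} achieves this accuracy in polynomial time on all such instances.

\begin{theorem}[Statistical lower bound]\label{thm:lower}
Let $T$ be even, $\tau_0,M_0\ge2\sqrt T$ and $1/(2\sqrt T)\le r\le1/2$. For all sufficiently large $N$ there is a family of instances, with a common policy class and common features, that satisfies Assumptions \ref{as:class}--\ref{as:fisher} with $d=1$, $|\mathcal A|=2$ and
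\[
\gamma,\bar\gamma,\mu^{-1}\lesssim1,\quad \tau\lesssim\tau_0,\quad M\lesssim M_0,\quad
\chi_\theta\lesssim\tau_0\sqrt T,\quad \Te,\log C\lesssim Tr^2 .
\]
Every proper procedure has $\E\,\Sub\gtrsim\tau_0M_0Tr/\sqrt N$ on some member of the family. If $r=1/2$, this holds for every procedure.
\end{theorem}

On this family, the leading term of \eqref{eq:main} is $\widetilde O(\tau_0M_0Tr/\sqrt N)$. At $r=1/2$ it is therefore optimal among all procedures, up to logarithms. At $r\asymp T^{-1/2}$ the coefficient $C$ is bounded. There, no proper procedure improves on our rate $\tau M\sqrt{T/N}$ by more than logarithmic factors, even with unlimited computation.

\section{Discussion and limitations}

For linear bridge classes, the coverage and Fisher conditions behind \eqref{eq:old} yield a vanishing error in polynomial time, provided the per-step quantities are fixed. This improvement has limits. The degree of the polynomial is large and grows with $d$ and $1/\mu$, whereas gradient ascent runs in time polynomial in $d$. Our statistical analysis does not cover the nonlinear or infinite-dimensional bridge classes allowed in \cite{HQX}. The bound $M$ must hold for admissible policies, so it can exceed the corresponding bound for the original class. The term of order $1/N$ depends on the conditioning of the features through $L$. Finally, the minimax rate of improper procedures at bounded $C$ remains open.

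\appendix
\section{Proofs for representation and identification}

\subsection{Proof of Theorem \ref{thm:rep}(a)}

The likelihood ratio factorizes over time, so we fix a step $t$ and a target $v=\theta_t$. Put $m=6d$.

\medskip\noindent\textbf{A telescoping law.} For $s\in(0,1]$, let $\mathsf U_i$ be the uniform law on $v+s2^{-i}(\Theta_t-v)$, which is a subset of $\Theta_t$ by convexity. Let $\mathsf Q^{(s)}$ keep the law of $j$ and then draw $x\sim\mathsf U_0$, $y\sim\mathsf U_j$ and $y'\sim\mathsf U_{j-1}$ independently. For Lipschitz $g$,
\begin{equation}\label{eq:tel}
\E_{\mathsf Q^{(s)}}\mathsf Xg=\E_{\mathsf U_0}g+\sum_{j\ge1}(\E_{\mathsf U_j}g-\E_{\mathsf U_{j-1}}g)=g_v .
\end{equation}
The likelihood ratio of $\mathsf Q^{(s)}$ to the sampling law of $(j,x,y,y')$ is at most $(2^j/s)^{3d}$. Its moment of order $1/m$ under $\mathsf Q^{(s)}$ is therefore at most
\begin{equation}\label{eq:mom}
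s^{-1/2}\sum_{j\ge1}2^{-j/2}\le2.5\,s^{-1/2}.
\end{equation}
Under $\mathsf Q^{(s)}$, all three points are within $sD_t$ of $v$, and $\|y-y'\|\le3\cdot2^{-j}sD_t$.

\medskip\noindent\textbf{Wide steps.} Suppose the distance conditions of the sampler hold. On the segment from $y'$ to $y$, the gradient of $\pi$ has norm at most $e^{1/4}\pi_x$, because $G\le1$. Hence $2^j|\pi_y-\pi_{y'}|\le\frac38e^{1/4}\pi_x\le\pi_x$. So $\mathsf X\pi$ is nonnegative, sums to one over actions, and lies in $\mathcal L_t$.

Take $\mathsf Q_t=\mathsf Q^{(s)}$ with $s=1/(1+8D_t)$. The distance conditions then hold almost surely, and \eqref{eq:tel} gives $\E_{\mathsf Q_t}\xi_t=\pi_v$. By \eqref{eq:mom}, the moment is at most $2.5\sqrt{1+8D_t}\le8+8D_t$.

\medskip\noindent\textbf{Narrow steps.} For any $v'\in\Theta_t$,
\[
\nabla\varrho_{v'}=(\pi_{v'}/\pi_{\bar\theta}-1)\nabla\log\pi_{v'}+(\nabla\log\pi_{v'}-\psi).
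\]
If $h=\|v'-\bar\theta\|\le1$, it follows that
\begin{equation}\label{eq:taylor}
\|\nabla\varrho_{v'}\|\le(e^{Gh}-1)G+\beta h\le2h,\qquad|\varrho_{v'}|\le h^2 .
\end{equation}
Under the distance condition, this gives $|\mathsf X\varrho|\le D_t^2+6D_t^2\le p_t$. Also $|u^\top\psi|\le1$. Both $\psi$ and $\varrho_{v'}$ have mean zero under $\pi_{\bar\theta}$, so both branches output decision rules. These rules lie in $\mathcal L_t$, because $\pi_{\bar\theta}u^\top\psi$ is a bounded pointwise limit of difference quotients of $\pi$.

Define $\mathsf Q_t$ with the same branch probabilities as the sampler. In the rare branch use $\mathsf Q^{(1)}$. In the tangent branch give $u$ the density
\[
1+\epsilon\operatorname{sign}\{u^\top(v-\bar\theta)\},\qquad
\epsilon=\frac{\|v-\bar\theta\|}{(1-p_t)\,\E|u_1|},
\]
where $\E|u_1|$ is taken under the uniform law. H\"older's inequality gives $\E|u_1|\ge(\E u_1^2)^{3/2}(\E u_1^4)^{-1/2}\ge(3d)^{-1/2}$. Since $p_t\le1/2$, we have $\epsilon^2\le12dD_t^2<1$, so this is a density.

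By rotational symmetry, the mean of $u$ is now $(v-\bar\theta)/(1-p_t)$. Together with \eqref{eq:tel}, this gives
\[
\E_{\mathsf Q_t}\xi_t=\pi_{\bar\theta}\{1+(v-\bar\theta)^\top\psi+\varrho_v\}=\pi_v .
\]
In the tangent branch, the likelihood ratio has mean $1+\epsilon^2$ under $\mathsf Q_t$. Jensen's inequality and \eqref{eq:mom} yield
\[
\E_{\mathsf Q_t}(d\mathsf Q_t/d\mathsf P_t)^{1/m}
\le(1-p_t)(1+\epsilon^2/m)+2.5p_t\le1+14D_t^2 .
\]
Multiplying over $t$ completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:rep}(b)}

We have $\pi_v(a)=\frac12+\frac a2\tanh(v^\top\varphi_t/2)$, and all odd Taylor coefficients of $\tanh$ are nonzero. Taking finite differences at $0$ shows that $\mathcal L_t$ contains $1$ and $a(v^\top\varphi_t)^k$ for all $v$ and all odd $k$. Odd powers of linear forms span the odd polynomials, which are uniformly dense in the odd continuous functions on the unit ball. Hence $\xi_t\in\mathcal L_t$. It is clearly a decision rule.

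If $g_t\sim N(b,I)$, then $\E\xi_t(a)=\Psi(ab^\top\varphi_t/\sqrt2)$. By \cite{Stef}, $(1+e^{-x})^{-1}=\E\Psi(x/V)$ for all $x$, where $V/2$ has the Kolmogorov distribution:
\[
\mathbb P(V\le v)=\frac{2\sqrt{2\pi}}v\sum_{k\ge1}e^{-(2k-1)^2\pi^2/(2v^2)} .
\]
Since $2<\pi^2/2$, we have $\E e^{2/V^2}=e^c<\infty$.

Let $\mathsf Q_t$ be the mixture of $N(\sqrt2\theta_t/V,I)$ over $V$. Then $\E_{\mathsf Q_t}\xi_t=\pi_{\theta_t}$. Put $\alpha=R^{-2}\le1$. Convexity of $x\mapsto x^{1+\alpha}$ and the Gaussian moment generating function give
\[
\E_{\mathsf P_t}(d\mathsf Q_t/d\mathsf P_t)^{1+\alpha}
\le\E\exp\{\alpha(1+\alpha)\|\theta_t\|^2/V^2\}
\le\E\big[(e^{2/V^2})^{\alpha\|\theta_t\|^2}\big]
\le e^{c\alpha\|\theta_t\|^2}.
\]
The last step is Jensen's inequality, since $\alpha\|\theta_t\|^2\le1$. The left side equals $\E_{\mathsf Q_t}(d\mathsf Q_t/d\mathsf P_t)^\alpha$. Multiplying over $t$ completes the proof. \qed

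\subsection{Proof of Lemma \ref{lem:id}}

Consider the bounded functions $g(a,o,h)$ such that the conditional means of $gR_t$ and of each coordinate of $g\Phi_{t+1}$, given $(S_t,A_t,H_{t-1})$, lie in the span of $\bar\phi_t$. They form a linear space. This space is closed under bounded pointwise limits, because the span is finite-dimensional. It contains every $\pi_{\theta_t}$ by Assumption \ref{as:bridge}(a), and hence contains $\mathcal L_t$.

Backward induction therefore gives vectors $w_t$ with $\E[\rho_t\mid S_t,A_t,H_{t-1}]=0$. There are also matrices $B_t'$ with $\E[\xi_t\Phi_{t+1}\mid S_t,A_t,H_{t-1}]=B_t'\bar\phi_t$. Conditioning additionally on $O_0$ changes none of these conditional means. Thus $\Sigma_t=\E f_t\bar\phi_t^\top$ and $B_t=B_t'\Sigma_t^\top\Sigma_t=B_t'$. Projecting $\bar\phi_t$ onto the span of $f_t$ also shows that $\Gamma_t\succeq\Sigma_t^\top\Sigma_t=I$.

In the data, $O_t$ is independent of $A_t$ given $(S_t,H_{t-1})$. So for a bounded function $Y$ of $(H_t,R_t,O_{t+1})$,
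\[
\E[\xi_tY\mid S_t,A_t=a,H_{t-1}]=\E^\xi[\mathbf 1\{A_t=a\}Y\mid S_t,H_{t-1}].
\]
Since $\pi^b>0$, identities that hold almost surely in the data also hold under $\xi$. Summing over actions at later steps and iterating gives
\begin{align*}
\bar\phi_s(S_s,a,H_{s-1})^\top w_s&=\E^\xi\Big[\mathbf 1\{A_s=a\}\sum_{t\ge s}R_t\,\Big|\,S_s,H_{s-1}\Big],\\
B_t\cdots B_s\,\bar\phi_s(S_s,a,H_{s-1})&=\E^\xi\big[\mathbf 1\{A_s=a\}\Phi_{t+1}\mid S_s,H_{s-1}\big].
\end{align*}
Sum over $a$ and take expectations to obtain the formulas for $\V(\xi)$ and $z_{t+1}$. The right sides are bounded by $T$ and $L$, respectively. Since $\Gamma_s\succeq I$, the two norm bounds follow. \qed

\section{Proof for policy value estimation}

We prove Theorem \ref{thm:stat}. Condition on the candidates, which are independent of the data. For each candidate put
\[
q_t=f_t^\top\Sigma_tz_t,\qquad Y=\Phi_1^\top w_1+\sum_tq_t\rho_t .
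\]
Then $\E q_t^2=\|z_t\|^2$, $\|z_t\|\le L$, $|q_t|\le L^2$ and $|\rho_t|\le3M$.

\medskip\noindent\textbf{Variance of the leading term.} Let $\mathcal G_t$ be generated by $(O_0,S_{1:t},H_{t-1},R_{1:t-1},A_t)$. The Markov property and Lemma \ref{lem:id} give $\E[\rho_t\mid\mathcal G_t]=0$. Hence $\E f_t\rho_t=0$ and $\E Y=\V(\xi)$. For $s\le t-2$, the variable $q_s\rho_s$ is $\mathcal G_t$-measurable, so it is orthogonal to $q_t\rho_t$. Bounding adjacent cross terms by Cauchy--Schwarz gives
\[
\E Y^2\le2M^2+6\sum_t\E q_t^2\rho_t^2\le54M^2\sigma(\xi)^2 .
\]
By Bernstein's inequality, except with probability $2e^{-\iota}$,
\begin{equation}\label{eq:bern}
|\En Y-\V(\xi)|\le\lambda\sigma(\xi)+cMTL^2\iota/N .
\end{equation}

\medskip\noindent\textbf{Empirical matrices.} Take independent, identically distributed vectors of norm at most $b$ in a Hilbert space. Their sample mean is within $2b\sqrt{2\iota/N}$ of its expectation, except with probability $2e^{-\iota}$ \cite{Pin}. We apply this with the Frobenius norm for matrices, and put $\eta=3L^2\sqrt{\iota/N}$. Then $\widehat\Omega_t$, $\widehat\Sigma_t$, $\widehat z_1$ and $\En[\xi_t\Phi_{t+1}f_t^\top]$ are within $\eta$ of their expectations, and
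\[
\|\En f_t\rho_t\|\lesssim LM\sqrt{\iota/N}.
\]
Together with \eqref{eq:bern}, these are at most $6KT$ events. They hold simultaneously with probability at least $1-\zeta/2$, and we work on their intersection.

For large $c_0$, the number $TL^2\eta$ is as small as we wish. Both matrices inverted in $\widehat J_t$ are within $c\eta$ of the identity. So $\widehat J_t$ exists and $\|\widehat J_t-\Sigma_t\|\lesssim\eta$. Let $\widehat B_t=\En[\xi_t\Phi_{t+1}f_t^\top]\widehat J_t$, so that $\widehat z_{t+1}=\widehat B_t\widehat z_t$. Since $\|\E[\xi_t\Phi_{t+1}f_t^\top]\|\le L$, we have $\|\widehat B_t-B_t\|\lesssim L\eta$.

\medskip\noindent\textbf{Propagation of errors.} With empty products equal to the identity,
\[
\widehat z_t-z_t=B_{t-1}\cdots B_1(\widehat z_1-z_1)+\sum_{s<t}B_{t-1}\cdots B_{s+1}(\widehat B_s-B_s)\widehat z_s .
\]
Let $\delta=\max_t\|\widehat z_t-z_t\|$. Lemma \ref{lem:id} gives $\delta\le L\eta+cTL^2\eta(L+\delta)$, so $\delta\lesssim TL^3\eta$. Both $\widehat J_t\widehat z_t$ and $\widehat\Omega_t^{1/2}\widehat J_t\widehat z_t$ are therefore within $cTL^3\eta$ of $\Sigma_tz_t$. As $\En\widehat q_t^{\,2}=\|\widehat\Omega_t^{1/2}\widehat J_t\widehat z_t\|^2$, we obtain $|\widehat\sigma-\sigma|\lesssim T^{3/2}L^3\eta$. This proves the second claim.

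For the first claim, the identity $\En[\widehat q_t\phi_t]=\widehat z_t$ gives
\[
\sum_t\En[\widehat q_t\rho_t]
=\widehat\V(\xi)+\sum_t(\widehat z_{t+1}^\top w_{t+1}-\widehat z_t^\top w_t)
=\widehat\V(\xi)-\widehat z_1^\top w_1 .
\]
Consequently,
\[
|\widehat\V(\xi)-\En Y|
=\Big|\sum_t(\widehat J_t\widehat z_t-\Sigma_tz_t)^\top\En[f_t\rho_t]\Big|
\lesssim MT^2L^6\iota/N .
\]
Combining this with \eqref{eq:bern} completes the proof. \qed

\section{Proofs for suboptimality}

\subsection{Proof of Proposition \ref{prop:eff}}

Taking traces in the Fisher condition gives $d\mu\le1$. Choose $x_t,y_t\in\Theta_t$ at distance $r_t=\min\{D_t,\sqrt\mu/4\}$. Draw each $\theta_t$ independently and uniformly from $\{x_t,y_t\}$, and run $\pi_\theta$. We bound the mutual information $I(\theta;H_T)$ from both sides.

The likelihood ratio of $(S_T,H_T)$ under $\pi_\theta$, relative to the data law, is $\omega_T^\theta\pi_{\theta_T}\le\omega_T^\theta$. Data processing and Jensen's inequality give
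\[
I(\theta;H_T)\le\max_\theta\operatorname{KL}\big(\mathbb P^{\pi_\theta}_{H_T}\,\|\,\mathbb P^{\pi^b}_{H_T}\big)\le2\log C .
\]

In the other direction, the chain rule gives $I(\theta;H_T)\ge\sum_tI(\theta_t;A_t\mid O_t,H_{t-1})$. The parameter $\theta_t$ is independent of $(O_t,H_{t-1})$. Put $g=\pi_{y_t}/\pi_{x_t}-1$, so that $|g|\le e^{1/4}-1\le1/2$. Given $(O_t,H_{t-1})$, action $a$ has probability $\pi_{x_t}(a)(2+g)/2$. After $a$ is seen, the two posterior probabilities of $\theta_t$ differ by $|g|/(2+g)$. Pinsker's inequality yields
\[
I(\theta_t;A_t\mid O_t,H_{t-1})
\ge\E'\sum_a\frac{\pi_{x_t}(a)\,g^2}{4(2+g)}
\ge\frac1{10}\,\E'\sum_a\pi_{x_t}(a)\,g^2,
\]
where $\E'$ averages over $(O_t,H_{t-1})$ in this experiment.

That law is a mixture of laws induced by members of the class. Since $\Theta$ is a product, the Fisher condition applies to each of them with $t$-th parameter $x_t$. Thus $(y_t-x_t)^\top\nabla\log\pi_{x_t}$ has $L^2$ norm at least $\sqrt\mu\,r_t$. By \eqref{eq:taylor} with center $x_t$, it differs from $g$ by at most $r_t^2\le\sqrt\mu\,r_t/4$. Each information term is therefore at least $\mu r_t^2/40$, and
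\[
\sum_tr_t^2\le80\mu^{-1}\log C .
\]

If $D_t\le\sqrt\mu/4$, the step is narrow and contributes $14r_t^2$ to $\Te$. Any other step contributes at most $\log(8+8D)$ and has $16r_t^2/\mu=1$. In both cases the contribution is at most $16\mu^{-1}r_t^2\log(8+8D)$. Summing over $t$ proves the claim. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Admissible policies have $|\V|\le M$, so \eqref{eq:main} is trivial for large $c$ when $N<c_0T^2L^8\iota$. Assume otherwise. Let $\epsilon$ denote the optimization term in \eqref{eq:main}.

\medskip\noindent\textbf{Selection.} On the event of Theorem \ref{thm:stat}, for every $k$,
\[
\V(\widehat\pi)\ge\widehat\V(\widehat\pi)-\lambda\widehat\sigma(\widehat\pi)-2\Upsilon
\ge\widehat\V(\xi^k)-\lambda\widehat\sigma(\xi^k)-2\Upsilon
\ge\V(\xi^k)-2\lambda\sigma(\xi^k)-4\Upsilon .
\]
Define $F(\xi)=\max\{\V(\xi)-2\lambda\sigma(\xi),-T\}\in[-T,T]$. Since $\V(\widehat\pi)\ge-T$, we obtain $\V(\widehat\pi)\ge\max_kF(\xi^k)-4\Upsilon$.

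\medskip\noindent\textbf{Averaging over the representing law.} The law of a trajectory, including its hidden states, depends on $\xi$ only through the factor $\prod_t\xi_t(a_t\mid o_t,h_{t-1})$. Under $\mathsf Q$, the rules are independent with means $\pi_{\theta_t}$. Hence $\E_{\mathsf Q}\mathbb P^\xi=\mathbb P^{\pi_\theta}$, and in particular $\E_{\mathsf Q}\V(\xi)=\V(\pi_\theta)$. By convexity of the norm,
\[
\E_{\mathsf Q}\sigma(\xi)
=\E_{\mathsf Q}\big\|\E^\xi(1,\bar\Phi_1,\dots,\bar\Phi_T)\big\|
\le\E^{\pi_\theta}\big\|(1,\bar\Phi_1,\dots,\bar\Phi_T)\big\|=\chi_\theta .
\]
Thus $\bar F:=\E_{\mathsf Q}F\ge\V(\pi_\theta)-2\lambda\chi_\theta$.

\medskip\noindent\textbf{Finding a good candidate.} Let $\mathcal E=\{F>\bar F-\epsilon\}$. If $\bar F-\epsilon<-T$, every candidate lies in $\mathcal E$. Otherwise $\bar F\le\bar F-\epsilon+2T\mathsf Q(\mathcal E)$, and H\"older's inequality gives
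\[
\frac\epsilon{2T}\le\mathsf Q(\mathcal E)
\le\big\{\E_{\mathsf P}(d\mathsf Q/d\mathsf P)^{1+1/m}\big\}^{m/(m+1)}\mathsf P(\mathcal E)^{1/(m+1)}
\le e^\Lambda\,\mathsf P(\mathcal E)^{1/(m+1)} .
\]
So $\mathsf P(\mathcal E)\ge\log(2/\zeta)/K$, and some candidate lies in $\mathcal E$ with probability at least $1-\zeta/2$. The three steps together prove \eqref{eq:main}.

\medskip\noindent\textbf{The coefficient $\chi_\theta$.} For $g\ge0$,
\[
\E^{\pi_\theta}\sum_ag(S_t,a,H_{t-1})=\E[\omega_t^\theta g]\le C_\theta(\E g^2)^{1/2}.
\]
Taking $g=\|\bar\phi_t\|$ gives $\E^{\pi_\theta}\|\bar\Phi_t\|\le C_\theta\tau\sqrt\gamma$. Taking $g=\|\bar\phi_t\|^2\le\tau^2\bar\phi_t^\top\Gamma_t^{-1}\bar\phi_t$ gives $\E^{\pi_\theta}\|\bar\Phi_t\|^2\le|\mathcal A|C_\theta\tau^2\bar\gamma$. The two bounds in \eqref{eq:chi} follow from the triangle inequality and Jensen's inequality, respectively.

Finally, take $(m,\Lambda)=(6d,\Te)$ and the stated $K$. The optimization term is then at most $2/\sqrt N$. It is absorbed by the statistical term, because $M$, $\tau$, $\bar\gamma$ and $C_{\theta^*}$ are at least $1$. Proposition \ref{prop:eff} gives the bounds on $K$ and $\iota$. \qed

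\section{Proofs for lower bounds}

Both constructions use $\mathcal A=\{\pm1\}$ and $\pi_{\theta_t}(a)=(1+a\theta_t)/2$ with $|\theta_t|\le r\le1/2$. We may take $G=2$ and $\beta=4$, and the Fisher information is at least $1$. After rescaling, $\mu\ge1/8$ and $D_t=2\sqrt8\,r\le3$, so $\Te\lesssim Tr^2$. The admissible rules are those that ignore the history.

\subsection{Proof of Proposition \ref{prop:np}}

Take a graph on $\{1,\dots,T\}$ with edge set $E$, and put $r=1/(2\sqrt T)$. The initial state is a uniformly random edge $\{i,j\}$ with $i<j$. The state keeps this edge and, after step $i$, also stores $A_i$. The only nonzero reward is $R_j=-A_iA_j$. Let $O_t=S_t$ and $O_0=S_1$, and let the behavior policy be uniform.

For both $\phi_t$ and $f_t$, take the indicators of reachable state--action pairs. These are functions of $(A_t,H_{t-1},O_0)$. Assumption \ref{as:bridge} holds with $\tau=M=1$, $\gamma=4|E|$ and $L\lesssim\sqrt\gamma$. Also $C^2\le4(1+r^2)^T\le9$.

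We have $\V(\pi_\theta)=-|E|^{-1}\sum_{\{i,j\}\in E}\theta_i\theta_j$. This function is multilinear, so any $\theta$ can be rounded coordinatewise to $\{\pm r\}^T$ without lowering it. At such a vertex, it equals $r^2(2k/|E|-1)$, where $k$ is the size of the corresponding cut. Any $\theta$ with suboptimality less than $2r^2/|E|$ therefore yields a maximum cut.

Suppose that a procedure as in the statement exists. Simulate a polynomial number $N$ of episodes, large enough for its guarantee to be at most $r^2/|E|$. Run the procedure and sample $\theta$ from its output. By Markov's inequality, this produces a maximum cut with probability at least $1/4$. Repetition solves Max-Cut in randomized polynomial time. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

\noindent\textbf{Construction.} Put $\alpha=1/\tau_0$ and $\alpha'=1/M_0$; both are at most $r$. Let $\delta=c'/(\alpha\alpha'\sqrt N)$ for a small universal constant $c'$. Take $N$ large enough that $T\delta$ is less than a small universal constant. The instances are indexed by $s\in\{\pm1\}^{T/2}$. For block $i$, which consists of steps $2i-1$ and $2i$, set
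\[
\ell_i=\sqrt{1+s_i\delta},\qquad
\Delta_i=\frac{\ell_i^2-1}{8\ell_i^2-2}=\frac{s_i\delta}6+O(\delta^2),\qquad
b_i=\frac{1-2\Delta_i}{4\ell_i}.
\]
At the odd step, the state and observation are constant. Call the action $Z$. The behavior policy chooses it uniformly, and the reward is $-\alpha Z/4$.

At the even step, the hidden state $U\in\{\pm1\}$ has mean $\ell_i\alpha Z$. Given $U$, the observation $O$ and the logged action $A$ are independent signs with means $\ell_i\alpha'U$ and $U/(2\ell_i)$. The reward $R$ is a sign with mean $\Delta_iA+b_iU$. The covariate $O_0$ is constant. In the data the blocks are independent, and each configuration of $(Z,U,O,A,R)$ has probability bounded below by a universal constant.

For any policy, let $\bar a_t$ be its mean action at step $t$. Since $b_i\ell_i=1/4-\Delta_i/2$, its value is
\begin{equation}\label{eq:val}
\sum_i\Delta_ix_i,\qquad x_i=\bar a_{2i}-\alpha\bar a_{2i-1}/2 .
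\end{equation}

\medskip\noindent\textbf{Verification of the assumptions.} At odd steps, let $\phi_t=f_t$ be the vector of action indicators. At even steps, let $\phi_t$ and $f_t$ be the products of those indicators with $(1,O)$ and $(1,Z)$, respectively. At every step, $\bar\phi_t$ spans all functions of the state and action, so Assumption \ref{as:bridge}(a) holds.

At even steps, $\operatorname{Cov}(Z,U\mid A)=\ell_i\alpha\operatorname{Var}(U\mid A)\gtrsim\alpha$. Hence Assumption \ref{as:bridge}(b) holds and $\tau\lesssim\tau_0$. The lower bound on the probabilities gives $\bar\gamma\lesssim1$ and $\|\bar\Phi_t\|\lesssim\tau_0$, so $\chi_\theta\lesssim\tau_0\sqrt T$.

The bridge at an even step is $\xi_t(a)\{\Delta_ia+b_io/(\ell_i\alpha')+v\}$, where the continuation value $v$ is $O(T\delta)$. At odd steps the bridge is $O(1)$. Thus $M\lesssim M_0$.

The laws of $(Z,O,A)$ under $\pi_\theta$ and in the data differ by $O(r+\alpha+\alpha')=O(r)$ at each point. Each completed block therefore multiplies $\E(\omega_t^\theta)^2$ by $1+O(r^2)$, and the current block contributes a bounded factor. Since $Tr^2\ge1/4$, this gives $\log C\lesssim Tr^2$.

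\medskip\noindent\textbf{Indistinguishability.} The data law of $(Z,O,A,R)$ is invariant under a simultaneous change of all signs, so its odd moments vanish. Its even moments are
\[
\E ZA=\tfrac\alpha2,\quad \E OA=\tfrac{\alpha'}2,\quad \E RA=\tfrac18,\quad
\E RZ=\tfrac\alpha4,\quad \E RO=\tfrac{\alpha'}4,
\]
\[
\E ZO=\ell_i^2\alpha\alpha',\qquad \E ZOAR=\ell_i^2\alpha\alpha'/8 .
\]
Only the last two depend on $s_i$. Flipping $s_i$ changes each probability by $O(\delta\alpha\alpha')$, so the KL divergence between the two datasets is $O(N\delta^2\alpha^2\alpha'^2)=O(c'^2)$. For small $c'$, their total variation distance is at most $1/6$.

\medskip\noindent\textbf{Conclusion.} Draw $s$ uniformly. If the procedure is proper, or if $r=1/2$, then $|x_i|\le3r$. For a fixed proper output, $x_i$ does not depend on $s_i$. For a fixed general output, flipping $s_i$ changes the law of $O$ given $Z$ by $O(\delta)$. It therefore changes $x_i$ by $O(\delta)$, which is $O(r\delta)$ when $r=1/2$. In either case,
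\[
\E[s_ix_i]\le3r/6+O(r\delta).
\]
By \eqref{eq:val}, the best value in the class is at least $r\sum_i|\Delta_i|$. The suboptimality averaged over $s$ is thus at least
\[
\sum_{i=1}^{T/2}\Big\{\frac\delta6\big(r-\E[s_ix_i]\big)-O(r\delta^2)\Big\}
\gtrsim Tr\delta\asymp\frac{\tau_0M_0Tr}{\sqrt N}.
\]
Some member of the family attains at least this average. \qed

\end{document}
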